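\documentclass[a4paper]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\avg}[1]{\langle#1\rangle}

\title{Spectral sparsification of many-body Hamiltonians\\ and the gate complexity of local dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how far spectral sparsification can reduce the cost of simulating local observables. Let $H$ be a $k$-local Hamiltonian on $n$ qubits, with $k$ fixed, in which the terms touching each qubit have total norm at most one. The interaction graph is arbitrary. We prove that any $k$-local $\tilde H$ with $\norm{H-\tilde H}\le\delta n$ reproduces the evolution of every initial state to time $t$ with error $O(\delta e^{O(t)})$, averaged over the qubits. The two Hamiltonians need not commute or be close term by term, and the factor $n$ in the usual perturbation bound is absent. It follows that $H$ has a sparsifier of degree $O(e^{O(t)}/\epsilon^2)$, independent of $n$, with mean error $\epsilon$. We also give a fixed circuit of that depth with mean error $\epsilon$, and a random circuit of depth $O(e^{O(t)}/\epsilon)$ whose average has error $\epsilon$ on every qubit. Finally, we show that the exponential growth with time is unavoidable. For large $t$ and small $\epsilon$, some two-body Hamiltonians require $\Omega(e^{t/6}/\epsilon^2)$ gates per qubit for the first circuit task and $\Omega(e^{t/6}/\epsilon)$ for the second, as long as these quantities are at most $n^{1/8}$. In this range the two worst-case gate complexities are therefore $ne^{\Theta(t)}/\epsilon^2$ and $ne^{\Theta(t)}/\epsilon$.
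\end{abstract}

\section{Introduction}

Spectral sparsification replaces a dense graph by a sparse reweighted subgraph with nearly the same Laplacian \cite{SS}, so that later computations can be run on the smaller object. Subramanian and Herbert \cite{SH} proposed it as a classical preprocessing step for digital quantum simulation. They sought sparsifiers of small degree, and their main open question was whether the condition
\begin{equation}\label{eq:spectral}
(1-\delta)H\preceq\tilde H\preceq(1+\delta)H
\end{equation}
guarantees an accurate simulation when $H$ and $\tilde H$ do not commute.

Duhamel's formula gives a first answer: $\norm{e^{-itH}-e^{-it\tilde H}}\le\delta t\norm H$. For a system of $n$ qubits with extensive energy, this says nothing unless $\delta\ll 1/n$. Sampling uses of order $n/\delta^2$ terms, so at such an accuracy a two-body Hamiltonian is not sparsified at all. Moreover, Aharonov and Zhou \cite{AZ} showed that the degree of a Hamiltonian cannot in general be reduced to a constant, with bounded interaction strengths, while coherently preserving its ground space and gap. Sparsifiers that preserve \emph{energies} are now known for many Hamiltonians \cite{BBP,BBKP}, and sparse approximations in operator norm are used in algorithms for equilibrium properties \cite{Eq}. The question of \cite{SH} is what such approximations are worth for \emph{dynamics}.

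In this paper we answer that question for local observables, assuming that the total interaction strength at each qubit is bounded. The error allowed by Duhamel's formula turns out to be shared among the qubits, up to a factor $e^{O(t)}$. A value of $\delta$ independent of $n$ therefore suffices, and gives a sparsifier of bounded degree that works for all initial states at once. The exponential factor is a real cost, and no other compilation method avoids it. This does not follow from light cones, since a circuit with $O(t)$ gates per qubit can already have light cones of size $e^{t}$.

For comparison, a standard product formula \cite{CSTWZ} applies each of the up to $n^k$ terms at every step. In our normalisation, qDRIFT \cite{Campbell} uses $O(n^2t^2/\epsilon)$ gates, and one fixed realisation of it uses $O(n^3t^2/\epsilon^2)$ \cite{CHKT}. These bounds control the error in the whole state, as do the lower bounds of \cite{ZAH}. For local errors, the closest predecessor is the random batch method of Golse, Jin and Paul \cite{GJP}. They treat identical particles with a uniform pair potential, pair them afresh at each step, and bound the error in the averaged one-particle state uniformly in the particle number. Our upper bound for random circuits is an analogue of theirs for arbitrary couplings. Stability of local observables under perturbations that are small term by term is studied in \cite{TFC}, but a sparsifier is not a perturbation of that kind. Related work treats the space complexity of mean-field dynamics \cite{LTC} and the sparsification of classical network dynamics \cite{FG}. We know of no earlier bounded-degree sparsifier for general many-body dynamics, nor of a gate lower bound for local error that is exponential in $t$.

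Section~\ref{sec:setup} defines the problem, Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:disc} discusses the scope of the results.

\subsection*{Contributions}

Throughout, $H$ is $k$-local for a fixed $k$ and has strength at most one at each qubit.
\begin{enumerate}
\item We show that spectral approximation implies accurate local dynamics. For $k$-local $\tilde H$, the error averaged over the qubits is $O(te^{O(t)}\norm{H-\tilde H}/n)$ for every initial state. At short times, and for $\tilde H$ of bounded strength, there is a matching converse up to shifts of the energy (Theorem~\ref{thm:stable}).
\item We construct a sparsifier of degree $O(e^{O(t)}/\epsilon^2)$ and bounded strength, and a fixed circuit of the same depth, both with mean error $\epsilon$. A random circuit of depth $O(e^{O(t)}/\epsilon)$ has error $\epsilon$ on every qubit (Theorem~\ref{thm:upper}).
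\item We prove lower bounds for all three tasks that match up to constant factors and the constant in the exponent. They hold for large $t$ and small $\epsilon$, until the cost per qubit reaches $n^{1/8}$, and they allow arbitrary circuits with ancillas (Theorem~\ref{thm:lower}).
\item We show that a fixed circuit must average its error over the qubits to gain anything substantial: accuracy on every qubit costs $\Omega(n^2/\log n)$ gates (Proposition~\ref{prop:worst}).
\end{enumerate}

\section{Setup and problem statement}\label{sec:setup}

Fix $k\ge2$. The letters $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line. We write $\norm{\cdot}$ for the operator norm and $\Gamma_W(A)=e^{iW}Ae^{-iW}$.

Let $\cP_q$ be the linear span of the operators supported on at most $q$ of the $n$ qubits. A \emph{$k$-local Hamiltonian} is a sum $H=\sum_{e=1}^m h_e$ of non-zero Hermitian terms, where $h_e$ acts on a set $S_e$ with $1\le|S_e|\le k$. Its \emph{degree} is the largest number of terms touching one qubit, and its \emph{strength} is
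\[
\max_i\sum_{e:\,i\in S_e}\norm{h_e}.
\]
We choose the unit of time so that the strength is at most one, and hence $\norm H\le n$. Examples include all-to-all couplings of size $O(n^{1-k})$ with arbitrary signs, and summable power-law interactions. Write $\rho(t)=e^{-itH}\rho e^{itH}$, and $\tilde\rho(t)$ for the evolution under $\tilde H$.

The \emph{error on qubit $i$} between two states is $\norm{\rho_i-\sigma_i}_1$, where $\rho_i$ and $\sigma_i$ are the reduced states. The \emph{mean error} is its average over $i$. Our problem is to reproduce $\rho(t)$ with small error for every input $\rho$, using few terms or few gates.

The upper bounds on the mean error will hold in a stronger distance. For Hermitian $O$ define a seminorm, and from it a distance, by
\begin{equation}\label{eq:beta}
\beta(O)=\sup_{q\ge1}\ \sup_{0\neq A\in\cP_q}\frac{\norm{[O,A]}}{2q\norm A},
\qquad
D(\rho,\sigma)=\frac1n\sup_{\beta(O)\le1}|\tr O(\rho-\sigma)|.
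\end{equation}
Proposition~\ref{prop:beta} below shows that $D(\rho,\sigma)\le\epsilon$ has two consequences. First, $\sum_B\norm{\rho_B-\sigma_B}_1\le\epsilon n$ for every partition of the qubits into blocks $B$, so the mean error is at most $\epsilon$. Secondly, if both states are measured in the same product basis, then by Kantorovich duality the two outcome strings can be coupled to differ in at most $\epsilon n/2$ places in expectation.

We use two standard inequalities.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite[Theorem 11.1.2]{Boas}. If $F(\theta)$ is a finite linear combination of functions $e^{i\omega\theta}$ with $\omega\in[-\Omega,\Omega]$, then $|F'(0)|\le\Omega\sup_{\theta\in\mathbb R}|F(\theta)|$.
\item \emph{Matrix bounded differences} \cite[Corollary 7.5]{Tropp}. Let $F$ be a Hermitian $2^n\times2^n$ matrix depending on $r$ independent variables, and suppose that changing one variable changes $F$ by at most $b$ in norm. Then $\Pr(\norm{F-\E F}\ge u)\le2^{n+1}e^{-u^2/(8rb^2)}$, and so $\E\norm{F-\E F}=O(b\sqrt{rn})$.
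\end{itemize}

\section{From spectral approximation to local dynamics}\label{sec:upper}

We first describe the sampling method, then bound the growth of few-body operators, and finally propagate the sampling error through the evolution.

\subsection{Sampling in layers of disjoint terms}

\begin{proposition}\label{prop:layer}
Let $H$ be $k$-local with strength at most one. There is a random operator $G=\sum_e w_eh_e$ with $w_e\ge0$, called a \emph{layer}, such that:
\begin{enumerate}
\item[(i)] its non-zero terms have pairwise disjoint supports and norms at most $4k$;
\item[(ii)] $\E G=H$;
\item[(iii)] for independent layers $G_1,\dots,G_N$ and fixed $c_1,\dots,c_N\in[0,1]$, we have $\E\norm{\sum_lc_l(G_l-H)}\le Cn\sqrt N$.
\end{enumerate}
\end{proposition}
\begin{proof}
Make $L=\lceil n/(2k)\rceil$ independent draws. Each draw equals $e$ with probability $\norm{h_e}/n$ and is blank otherwise, which is possible because $\sum_e\norm{h_e}\le n$. Keep a draw if its support is disjoint from the supports of all the other draws. Let $\lambda_e\le k$ be the total norm of the terms whose supports meet $S_e$. Then $e$ is kept with probability
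\[
p_e=L\,\frac{\norm{h_e}}{n}\Big(1-\frac{\lambda_e}{n}\Big)^{L-1}\ge\frac{\norm{h_e}}{2k}\Big(1-\frac{(L-1)k}{n}\Big)\ge\frac{\norm{h_e}}{4k}.
\]
Setting $G=\sum_{e\text{ kept}}h_e/p_e$ gives (i) and (ii).

Deleting one draw removes at most one kept term. It also releases at most $k$ others, since the released terms are pairwise disjoint and all meet the deleted support. Inserting a draw is the reverse operation. Changing one draw therefore changes $G$ by at most $8k(k+1)$ in norm. Matrix bounded differences, applied to the $LN\le nN$ draws, gives (iii).
\end{proof}

\subsection{Commutators and growth of few-body operators}

The sampling error is small in operator norm, but the sum of the norms of its terms is not small. We therefore need estimates that depend only on its operator norm. The commutator bound in part (iii) below, and the truncation argument in Proposition~\ref{prop:growth}, are in substance due to Kuwahara \cite{Kuwahara}. We prove them in the form that we need.

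\begin{proposition}\label{prop:beta}
\leavevmode
\begin{enumerate}
\item[(i)] If $O$ is a sum of Hermitian terms of norm at most one with disjoint supports, of any sizes, then $\beta(O)\le1$.
\item[(ii)] If $O$ is diagonal in a product basis, and its diagonal is $1$-Lipschitz in Hamming distance, then $\beta(O)\le1/2$.
\item[(iii)] If $H$ is $k$-local with strength at most one, then $\beta(H)\le4k$, and $\beta(G)\le 4k$ for every layer $G$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $A\in\cP_q$ and unit vectors $u,v$, the function $F(\theta)=\bra u\Gamma_{\theta O}(A)\ket v$ is bounded by $\norm A$, and $F'(0)=i\bra u[O,A]\ket v$. By Bernstein's inequality it suffices to bound the frequencies of $F$. For this purpose we may assume, by linearity, that $A$ is supported on $q$ qubits.

In case (i), at most $q$ terms of $O$ meet this support and the others cancel in $\Gamma_{\theta O}(A)$. The frequencies are differences of eigenvalues of an operator of norm at most $q$, so they lie in $[-2q,2q]$. In case (ii), $A$ connects only strings at distance at most $q$, so they lie in $[-q,q]$. For (iii), part (i) gives $\beta(G)\le4k$, and convexity gives $\beta(H)\le\E\beta(G)$.
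\end{proof}

Define a norm that penalises many-body components:
\[
\tn A=\inf\Big\{\sum_{q\ge1}q^2\norm{A_q}\ :\ A=\sum_{q\ge1}A_q,\ A_q\in\cP_q\Big\}.
\]
By definition, $\tn A\le q^2\norm A$ for $A\in\cP_q$, and $\norm{[O,A]}\le2\beta(O)\tn A$ for every $A$.

\begin{proposition}\label{prop:growth}
For Hermitian $W\in\cP_k$ and every $A$, we have $\tn{\Gamma_W(A)}\le Ce^{C\beta(W)}\tn A$.
\end{proposition}
\begin{proof}
Suppose first that $\beta(W)\le1/(8ek)$ and $A\in\cP_q$. Write $\Gamma_W(A)=\sum_{j\ge0}T_j$, where $T_j=(i\operatorname{ad}_W)^j(A)/j!$ lies in $\cP_{q+jk}$. For $j\ge q$ we have $q+jk\le2kj$. Using \eqref{eq:beta} $j$ times, and then $j!\ge(j/e)^j$,
\[
\norm{T_j}\le\frac{(4kj\,\beta(W))^j}{j!}\norm A\le2^{-j}\norm A\qquad(j\ge q).
\]
The earlier terms may be individually large. However, their sum equals $\Gamma_W(A)-\sum_{j\ge q}T_j$, so it has norm at most $2\norm A$, and it lies in $\cP_{2kq}$. Hence
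\[
\tn{\Gamma_W(A)}\le\Big(2(2kq)^2+\sum_{j\ge1}(2kj)^22^{-j}\Big)\norm A\le32k^2q^2\norm A.
\]
Summing over a decomposition gives $\tn{\Gamma_W(A)}\le32k^2\tn A$ for every $A$. For general $W$, write $\Gamma_W=(\Gamma_{W/r})^r$ with $r=1+\lfloor8ek\beta(W)\rfloor$.
\end{proof}

\subsection{Spectral approximation is necessary and sufficient}

\begin{thm}\label{thm:stable}
Let $H$ be $k$-local with strength at most one, let $\tilde H\in\cP_k$ be Hermitian, and put
\[
\delta=\frac1n\min_{\lambda\in\mathbb R}\norm{\tilde H-H-\lambda I}.
\]
\begin{enumerate}
\item[(a)] For every state $\rho$ and every $t\ge0$, we have $D(\rho(t),\tilde\rho(t))\le Cte^{Ct}\delta$.
\item[(b)] If $\tilde H$ has strength at most $4k$ and $0\le t\le c$, then for some $\rho$ the mean error between $\rho(t)$ and $\tilde\rho(t)$ is at least $ct\delta$.
\end{enumerate}
\end{thm}

Condition \eqref{eq:spectral} implies $\norm{\tilde H-H}\le\delta\norm H\le\delta n$. Part (a) thus applies to every $k$-local spectral approximation of such an $H$, however it was obtained.

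\begin{proof}
(a) Let $W(s)$ be the propagator generated by $H+\Delta(s)$. Differentiating $W(s)^\dagger\Gamma_{(t-s)H}(O)W(s)$ in $s$ gives
\begin{equation}\label{eq:duhamel}
W(t)^\dagger OW(t)-\Gamma_{tH}(O)=\int_0^tW(s)^\dagger\,\Gamma_{(t-s)H}\Big(i\big[\Gamma_{(s-t)H}(\Delta(s)),O\big]\Big)W(s)\,ds.
\end{equation}
In this form the evolution inside the commutator acts on the perturbation, and the outer conjugations preserve the norm. Propositions~\ref{prop:beta} and~\ref{prop:growth} give
\begin{equation}\label{eq:key}
\norm{W(t)^\dagger OW(t)-\Gamma_{tH}(O)}\le Ce^{Ct}\beta(O)\int_0^t\tn{\Delta(s)}\,ds.
\end{equation}
Take $\Delta=\tilde H-H-\lambda I$ with the optimal $\lambda$. Then $\tn\Delta\le k^2\delta n$, and (a) follows.

(b) Now let $\Delta$ be the traceless part of $\tilde H-H$, so that $\norm\Delta\ge\delta n$. Let $O=\sum_iO_i$, with the $O_i$ independent and uniform in $\{\pm X_i,\pm Y_i,\pm Z_i\}$. Then $\beta(O)\le1$, and commutation with $O$ preserves $\cP_k$. Let $\mathcal N$ be the linear map that multiplies each Pauli string by its weight. A calculation on Pauli strings gives $\E[O,[O,A]]=\frac83\mathcal N(A)$. Thus, for $A\in\cP_k$,
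\[
\norm{\mathcal N(A)}\le k\max_O\norm{[O,A]}\le2k^2\norm A.
\]
On the traceless part of $\cP_k$, the map $\mathcal N$ is diagonalisable with eigenvalues in $\{1,\dots,k\}$. Its inverse there is a polynomial in $\mathcal N$ depending only on $k$, and so has norm at most $C$. We can therefore fix an $O$ for which $B=i[\Delta,O]\in\cP_k$ satisfies $c\norm\Delta\le\norm B\le2k\norm\Delta$.

For $t\le1$, the integrand of \eqref{eq:duhamel} is within $Ct\norm\Delta$ of $B$. To see this, note that $[H,\Delta]\in\cP_{2k}$ has norm at most $C\norm\Delta$. Integrating its evolution and using Proposition~\ref{prop:growth} gives $\tn{\Gamma_{(s-t)H}(\Delta)-\Delta}\le Ct\norm\Delta$, which controls the inner commutator. Each of the two outer conjugations moves $B$ by at most $Ct\norm B$, because $\beta(H)$ and $\beta(\tilde H)$ are at most $C$. For small $t$, the left side of \eqref{eq:duhamel} therefore has norm at least $ct\norm\Delta$. Choose $\rho$ to be an eigenstate attaining this norm, and use $|\tr O(\rho(t)-\tilde\rho(t))|\le\sum_i\norm{\rho_i(t)-\tilde\rho_i(t)}_1$.
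\end{proof}

\subsection{Sparsifiers of bounded degree and circuits of bounded depth}

Given independent layers $G_1,\dots,G_N$, define
\[
\tilde H=\frac1N\sum_{l=1}^NG_l,\qquad V=e^{-itG_N/N}\cdots e^{-itG_1/N}.
\]
The Hamiltonian $\tilde H$ is a non-negative reweighting of the terms of $H$, with degree at most $N$ and strength at most $4k$. The unitary $V$ is a circuit of depth $N$ with at most $nN$ gates, each acting on at most $k$ qubits.

\begin{thm}\label{thm:upper}
Let $H$ be $k$-local with strength at most one, and let $t,\epsilon>0$.
\begin{enumerate}
\item[(a)] If $N\ge Ct^2e^{Ct}/\epsilon^2$, then with probability at least $9/10$ we have $D(\rho(s),\tilde\rho(s))\le\epsilon$ simultaneously for all states $\rho$ and all $s\in[0,t]$.
\item[(b)] For the same $N$, with probability at least $9/10$ we have $D(\rho(t),V\rho V^\dagger)\le\epsilon$ simultaneously for all $\rho$.
\item[(c)] If $N\ge Ct^2e^{Ct}/\epsilon$, then $\norm{\E V^\dagger AV-\Gamma_{tH}(A)}\le\epsilon q^2\norm A$ for all $q$ and all $A\in\cP_q$. In particular, $\E V\rho V^\dagger$ has error at most $\epsilon$ on every qubit, for every $\rho$.
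\end{enumerate}
\end{thm}
\begin{proof}
(a) Proposition~\ref{prop:layer} gives $\E\norm{\tilde H-H}\le Cn/\sqrt N$. Apply Markov's inequality and Theorem~\ref{thm:stable}(a).

(b) A single layer is a poor approximation of $H$, so we pass to a frame in which only the accumulated error appears. Let $G(s)=G_l$ on the $l$th time interval of length $t/N$, let $V(s)$ be its propagator, and put
\[
K(s)=\int_0^s(G(u)-H)\,du.
\]
Then $K(s)\in\cP_k$ and $\beta(K(s))\le8kt$. Proposition~\ref{prop:layer} gives $\E\norm{K(s)}\le Ctn/\sqrt N$.

The unitary $W(s)=e^{iK(s)}V(s)$ is generated by $\Gamma_K(G)-\int_0^1\Gamma_{\mu K}(G-H)\,d\mu$. Integration by parts in $\mu$ shows that this equals $H+\Delta(s)$, where
\[
\Delta(s)=\int_0^1\Gamma_{\mu K(s)}\Big(i\big[K(s),\,(1-\mu)H+\mu G(s)\big]\Big)\,d\mu.
\]
Since $\beta((1-\mu)H+\mu G(s))\le4k$, the commutator has norm at most $8k^2\norm{K(s)}$, and it lies in $\cP_{2k}$. Proposition~\ref{prop:growth} gives $\tn{\Delta(s)}\le Ce^{Ct}\norm{K(s)}$.

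To return to the original frame, use $V^\dagger OV=W(t)^\dagger\Gamma_{K(t)}(O)W(t)$ and
\[
\norm{\Gamma_{K(t)}(O)-O}\le\norm{[K(t),O]}\le2k\beta(O)\norm{K(t)}.
\]
Together with \eqref{eq:key}, these bounds give
\[
\sup_\rho D(\rho(t),V\rho V^\dagger)\le\frac{Ce^{Ct}}{n}\Big(\norm{K(t)}+\int_0^t\norm{K(s)}\,ds\Big).
\]
The right side has expectation at most $Cte^{Ct}/\sqrt N$, and Markov's inequality completes the proof of (b).

(c) Let $\tau=t/N$ and $\mathcal E=\E\,\Gamma_{\tau G}$, so that $\E V^\dagger AV=\mathcal E^N(A)$. For $B\in\cP_q$, two applications of \eqref{eq:beta} give $\norm{[G,[G,B]]}\le(8k)^2q(q+k)\norm B$. Hence $\norm{[G,[G,B]]}\le C\tn B$ for every $B$, and the same holds with $H$ in place of $G$. The first-order terms of $\mathcal E$ and $\Gamma_{\tau H}$ agree because $\E G=H$, so Taylor's formula gives $\norm{\mathcal E(B)-\Gamma_{\tau H}(B)}\le C\tau^2\tn B$. Since $\mathcal E$ is a contraction, telescoping gives
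\[
\norm{\mathcal E^N(A)-\Gamma_{tH}(A)}\le C\tau^2\sum_{j=0}^{N-1}\tn{\Gamma_{j\tau H}(A)}\le\frac{Ct^2e^{Ct}}{N}\,q^2\norm A.\qedhere
\]
\end{proof}

\subsection*{Preprocessing time}

One pass through the terms tabulates, for each set of at most $k$ qubits that occurs within a support, the total norm of the terms containing it. Inclusion--exclusion then gives every $\lambda_e$, and hence every $p_e$. After that, a layer costs $O(n)$ draws. The total is $O(m+nN)$ arithmetic, sampling and dictionary operations. The resulting circuits use no oracle and no ancillas.

\section{Lower bounds}\label{sec:lower}

In this section a \emph{circuit} consists of arbitrary unitary gates on at most $k$ qubits. It may use any number of ancillas, which start in $\ket0$ and are discarded at the end. A \emph{random circuit} is a probability distribution over circuits, and it implements their average channel. Errors are measured against $\rho(t)$.

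\begin{thm}\label{thm:lower}
There are constants $t_0,\epsilon_0,n_0$ such that, for $t\ge t_0$, $0<\epsilon\le\epsilon_0$ and $n\ge n_0$, each of the following holds for some $2$-local Hamiltonian on $n$ qubits with strength at most one.
\begin{enumerate}
\item[(a)] Every circuit with mean error at most $\epsilon$ on all inputs has
\[
\Omega\big(n\min\{e^{t/6}/\epsilon^2,\ n^{1/8}\}\big)
\]
gates. The same bound holds for the number of terms of any $k$-local $\tilde H$ that has mean error at most $\epsilon$ on all inputs at time $t$, and whose terms satisfy $t\norm{\tilde h_e}\le\mathrm{poly}(n)$.
\item[(b)] Every random circuit with error at most $\epsilon$ on every qubit, for all inputs, has
\[
\Omega\big(n\min\{e^{t/6}/\epsilon,\ n^{1/8}\}\big)
\]
gates in expectation.
\end{enumerate}
\end{thm}

As in lower bounds for sketching graphs \cite{CKST}, we construct many instances that a simulator must tell apart. We divide qubits into blocks of size $M$. Each block feels a field equal to the average of $d$ classical spins, typically of size $d^{-1/2}$, and amplifies it into a visible magnetisation. This reveals which spins the block is coupled to, which amounts to about $d/M$ couplings per qubit. We gain only if $d\gg M$, so a block must resolve fields far below the shot-noise level $M^{-1/2}$.

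\subsection{An amplifier below the shot-noise level}

We use the two-axis twisting Hamiltonian \cite{KU}, with a time-reversed input as in echo protocols for metrology \cite{DBS}. On $M$ qubits let $x=\frac1M\sum_iX_i$, and define $y$ and $z$ likewise. Put
\begin{equation}\label{eq:amp}
A_f=\frac M4(yz+zy)+\frac{fM}{2}z=\frac1{2M}\sum_{i\ne j}Y_iZ_j+\frac f2\sum_iZ_i.
\end{equation}

\begin{proposition}\label{prop:amp}
Let $M$ be sufficiently large and $f_0=M^{-2/3}$. There are a permutation-symmetric state $\phi$ and a time $0<T\le\ln M$ such that $g(f)=\bra\phi\Gamma_{TA_f}(y)\ket\phi$ satisfies
\[
g(f)\ge\frac1{16}\quad\text{and}\quad g(-f)\le-\frac1{16}\qquad\text{for all }f\in[f_0,3f_0].
\]
\end{proposition}
\begin{proof}
Let $Q=M(1-x)/2$ count the qubits in the state $\ket-$. The relation $[x,y]=2iz/M$ and its cyclic permutations give
\begin{equation}\label{eq:eom}
i[A_f,y]=y-\frac{Qy+yQ}{M}+fx,\qquad i[A_0,z]=-z+\frac{Qz+zQ}{M}.
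\end{equation}
We first bound the nonlinear terms, and then follow the evolution in two stages.

\emph{A moment bound.} Let $S_+=\sum_i\ket-\bra+_i$ and $S_-=S_+^\dagger$. Then
\[
Mz=S_++S_-,\qquad My=-i(S_+-S_-),\qquad A_0=-\frac{i}{2M}(S_+^2-S_-^2).
\]
On the eigenspace $Q=j$, the operator $S_+$ has norm at most $\sqrt{M(j+1)}$. Put $w(j)=(j+1)(j+2)$ and $\nu(\psi)=\bra\psi w(Q)\ket\psi^{1/4}$. Let $p_j$ be the norm of the component of $\psi$ with $Q=j$. Under evolution by $A_f$,
\[
\Big|\frac{d}{ds}\nu^4\Big|\le\sum_j(4j+10)\sqrt{w(j)}\,p_jp_{j+2}+2|f|\sqrt M\sum_j(j+2)\sqrt{j+1}\,p_jp_{j+1}.
\]
We have $4j+10\le4\sqrt{w(j+2)}$ and $(j+2)\sqrt{j+1}\le w(j)^{1/2}w(j+1)^{1/4}$. By Cauchy--Schwarz, the right side is at most $4\nu^4+2|f|\sqrt M\,\nu^3$. Therefore
\begin{equation}\label{eq:moment}
\nu(e^{-isA_f}\psi)\le e^{|s|}\big(\nu(\psi)+\tfrac12|f|\sqrt M\big).
\end{equation}
For a unit vector $\psi$ we have $\nu\ge1$, $\norm{Q\psi}\le\nu^2$ and $\norm{y\psi}\le2\nu/\sqrt M$. Since $[Q,z]=iy$, it follows that
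\begin{equation}\label{eq:nonlinear}
\norm{(Qz+zQ)\psi}\le3\nu^2,\qquad|\bra\psi(Qy+yQ)\ket\psi|\le4\nu^3/\sqrt M.
\end{equation}
Let $\psi_\theta=e^{-i\theta Mz/2}\ket+^{\otimes M}$. In this state $\avg y=\sin\theta$, and $Q$ is binomial with mean at most $M\theta^2/4$. Hence $\nu(\psi_\theta)^2\le2+M\theta^2/4$.

\emph{First stage.} Define $T_1$ by $e^{T_1}-1=2M^{1/6}$, and take $\phi=e^{iT_1A_0}\psi_0$. Suppose that $f_0\le|f|\le3f_0$. For $0\le s\le T_1$ put
\[
\theta(s)=f(e^{T_1}-e^s),\qquad\chi(s)=e^{-isA_f}e^{isA_0}\psi_{\theta(s)}.
\]
Then $\chi(0)=\psi_{\theta(0)}$ and $\chi(T_1)=e^{-iT_1A_f}\phi$. Also $2\le\sqrt M|\theta(0)|\le6$, so $\nu(\psi_{\theta(s)})^2\le11$ throughout. Differentiating gives
\[
\norm{\chi'(s)}=\frac{|f|M}{2}\,\norm{(\Gamma_{-sA_0}(z)-e^sz)\psi_{\theta(s)}}.
\]
The second equation in \eqref{eq:eom} integrates to
\[
\Gamma_{-sA_0}(z)-e^sz=-\frac1M\int_0^se^{s-v}\,\Gamma_{-vA_0}(Qz+zQ)\,dv.
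\]
By \eqref{eq:moment} with zero field, and by \eqref{eq:nonlinear}, we obtain $\norm{\chi'(s)}\le17|f|e^{2s}$. Consequently
\begin{equation}\label{eq:stageone}
\norm{e^{-iT_1A_f}\phi-\psi_{\theta(0)}}=O(|f|e^{2T_1})=O(M^{-1/3}).
\end{equation}

\emph{Second stage.} Evolve $\psi_{\theta(0)}$ under $A_f$ for a time $T_2$ with $e^{T_2}=\sqrt M/16$. For large $M$, \eqref{eq:moment} gives $\nu\le4e^s$ at time $s$. By \eqref{eq:eom} and \eqref{eq:nonlinear},
\[
\Big|\frac d{ds}\avg y-\avg y\Big|\le|f|+256\,e^{3s}M^{-3/2}.
\]
At time $T_2$ we therefore have
\[
\big|\avg y-e^{T_2}\sin\theta(0)\big|\le|f|e^{T_2}+128\,e^{3T_2}M^{-3/2}=\frac1{32}+o(1).
\]
The number $e^{T_2}\sin\theta(0)$ has the sign of $f$ and magnitude at least $1/8-o(1)$. Since $\norm y\le1$, the error \eqref{eq:stageone} changes $\avg y$ by $o(1)$. The proposition follows with $T=T_1+T_2\le\ln M$.
\end{proof}

\subsection{A large family of distinguishable evolutions}

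Given a random input state $\rho_\zeta$, define a pseudometric on channels by
\[
\operatorname{dist}(\Phi,\Phi')=\E_\zeta\,\frac1n\sum_{i=1}^n\big|\tr Y_i\big(\Phi(\rho_\zeta)-\Phi'(\rho_\zeta)\big)\big|.
\]

\begin{proposition}\label{prop:packing}
Let $t$ and $n$ be sufficiently large, let $0<\eta\le10^{-5}$, and suppose that $e^{t/6}/\eta^2\le n^{1/8}$. There are a random input state and a family of
\[
\exp\big(\Omega(ne^{t/6}\eta^{-2}\log n)\big)
\]
$2$-local Hamiltonians of strength at most one, whose evolutions to time $t$ are at pairwise $\operatorname{dist}$ greater than $4\eta$.
\end{proposition}
\begin{proof}
Set
\[
M=\lfloor e^{t/2}\rfloor,\qquad d=\big\lfloor(10^4\eta f_0)^{-2}\big\rfloor,\qquad b=\Big\lfloor\frac n{2d}\Big\rfloor,\qquad R=b\Big\lfloor\frac dM\Big\rfloor,
\]
with $f_0$, $\phi$, $T$ and $g$ as in Proposition~\ref{prop:amp}. The hypotheses give $f_0\sqrt d\ge8$ and $M\le d\le(e^{t/6}/\eta^2)^4\le\sqrt n$. Hence $b\ge\sqrt n/4$ and $n/8\le RM\le bd\le n/2$.

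\emph{The Hamiltonians.} Use $bd$ source qubits, indexed by $(l,j)\in[d]\times[b]$, and $R$ blocks of $M$ qubits. Any remaining qubits are idle. Call an array $a\in[b]^{R\times d}$ \emph{balanced} if each column contains each symbol exactly $R/b$ times. For such an array, and a number $u\in[-2f_0,2f_0]$ to be chosen, let
\[
H_a=\sum_{r=1}^R\bigg(A_0^{(r)}+\frac12\Big(u+\frac1d\sum_{l=1}^dZ_{(l,a_{rl})}\Big)\sum_{i\in\text{block }r}Z_i\bigg),
\]
where $A_0^{(r)}$ acts on block $r$. The strength is at most $2$ at a block qubit, and at most $RM/(2bd)\le1/2$ at a source. Since $T\le t/2$, the Hamiltonian $(T/t)H_a$ has strength at most one. Its evolution to time $t$ is $e^{-iTH_a}$.

The input $\rho_\zeta$ has uniformly random $Z$-eigenvalues $\zeta_{l,j}\in\{\pm1\}$ on the sources, the state $\phi$ on each block, and $\ket0$ on the idle qubits. The $\zeta_{l,j}$ are conserved, so a block whose row of $a$ is $v\in[b]^d$ evolves under \eqref{eq:amp} with field
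\[
f_v(\zeta)=u+\frac1d\sum_l\zeta_{l,v_l}.
\]
By permutation symmetry, each of its qubits ends with $\avg{Y_i}=g(f_v(\zeta))$.

\emph{Separating two rows.} The quantity $\E_\zeta|g(f_v)-g(f_{v'})|$ is a pseudometric on rows. It depends only on their Hamming distance $h$, and we denote it by $\gamma_u(h)$. In particular $\gamma_u(d)=\E|g(u+\xi)-g(u+\xi')|$, where $\xi$ and $\xi'$ are independent averages of $d$ random signs. When $|\xi|,|\xi'|\le f_0$, Proposition~\ref{prop:amp} gives
\[
\bigg|\int_{-2f_0}^{2f_0}\big(g(u+\xi)-g(u+\xi')\big)du\bigg|=\bigg|\int_{\xi'}^{\xi}\big(g(2f_0+s)-g(-2f_0+s)\big)ds\bigg|\ge\frac{|\xi-\xi'|}8.
\]
Comparing second and fourth moments gives $\E|\xi-\xi'|\ge\sqrt{2/(3d)}$. By Chebyshev and Cauchy--Schwarz, the event $\max(|\xi|,|\xi'|)>f_0$ contributes at most $2/(df_0)\le1/(4\sqrt d)$ to this expectation. Its complement therefore contributes at least $1/(2\sqrt d)$. Averaging over $u$, we can fix a value with $\gamma_u(d)\ge1/(64f_0\sqrt d)$.

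Now let $h\ge d/2$. A row with $d-h$ ones, $d-h$ twos and $2h-d$ threes is at distance $h$ from both $(1,\dots,1)$ and $(2,\dots,2)$. The triangle inequality gives
\begin{equation}\label{eq:rows}
\gamma_u(h)\ge\frac{\gamma_u(d)}{2}\ge\frac1{128f_0\sqrt d}\qquad(h\ge d/2).
\end{equation}

\emph{Choosing the arrays.} There are at least $(b!)^{Rd/b}\ge(b/e)^{Rd}$ balanced arrays. A Hamming ball of radius $3Rd/4$ contains at most $2^{Rd}b^{3Rd/4}$ arrays. A greedy choice therefore gives at least $(b^{1/4}/(2e))^{Rd}$ balanced arrays at pairwise distance at least $3Rd/4$. This is the claimed number, because $b\ge\sqrt n/4$ and
\[
Rd\ge\frac{nd}{8M}=\Omega(nM^{1/3}/\eta^2)=\Omega(ne^{t/6}/\eta^2).
\]
For any two chosen arrays, at least half of the rows differ in at least $d/2$ places. By \eqref{eq:rows}, the $\operatorname{dist}$ between their evolutions is at least
\[
\frac{RM}{2n}\cdot\frac1{128f_0\sqrt d}\ge\frac{10^4\eta}{2048}>4\eta.\qedhere
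\]
\end{proof}

\subsection{Counting fixed and random circuits}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first prove the following claim for $\eta\le10^{-5}$: for some $2$-local Hamiltonian of strength at most one, and some random input, every circuit within $\operatorname{dist}$ $\eta$ of the evolution has $\Omega(n\min\{e^{t/6}/\eta^2,n^{1/8}\})$ gates.

We may assume that $e^{t/6}/\eta^2\le n^{1/8}$. Otherwise, increase $\eta$ and decrease $t$ until equality holds, which is possible for $n\ge n_0$. A hard instance for a shorter time becomes one for the original time when the Hamiltonian is scaled down.

Consider circuits with at most $J\le n^2$ gates. They touch at most $kJ$ ancillas. Round each gate to a fixed net of precision $\eta/(2J)$ in operator norm, which moves the channel by at most $\eta$ in $\operatorname{dist}$. Since $\eta\ge n^{-1/16}$, a rounded gate and its wires can be chosen in $n^{O(1)}$ ways, so there are $n^{O(J)}$ rounded circuits. No rounded circuit is within $2\eta$ of two members of the family in Proposition~\ref{prop:packing}. If every member has a circuit with at most $J$ gates within $\operatorname{dist}$ $\eta$, it follows that
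\[
J\log n=\Omega(ne^{t/6}\eta^{-2}\log n).
\]
This proves the claim. The same count applies to Hamiltonians with $J$ terms, on rounding each $t\tilde h_e$ to precision $\eta/(2J)$.

Mean error at most $\epsilon$ on all inputs implies $\operatorname{dist}\le\epsilon$, so (a) follows with $\eta=\epsilon$.

For (b), we show that randomisation improves the error at most quadratically, as is known for the synthesis of whole unitaries \cite{AKT}. Let $\Phi$ be the channel of a sampled circuit. For a qubit $i$, put $B=\Phi^\dagger(Y_i)$ and $Y=\Gamma_{tH}(Y_i)$. Then $B^2\preceq I=Y^2$, and the hypothesis gives $\norm{\E B-Y}\le\epsilon$. Hence
\[
\E(B-Y)^2\preceq2I-(\E B)Y-Y(\E B)\preceq2\epsilon I.
\]
Thus $\E|\tr\rho(B-Y)|\le\sqrt{2\epsilon}$ for every $\rho$ and $i$, and the expected $\operatorname{dist}$ from $\Phi$ to the true evolution is at most $\sqrt{2\epsilon}$. By Markov's inequality, some circuit has $\operatorname{dist}$ at most $3\sqrt{2\epsilon}$ and at most three times the expected number of gates. Apply the claim with $\eta=3\sqrt{2\epsilon}$.
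\end{proof}

The same counting explains why parts (a) and (b) of Theorem~\ref{thm:upper} average over the qubits.

\begin{proposition}\label{prop:worst}
For some $2$-local Hamiltonian of strength at most one, every fixed circuit with error at most $1/20$ on every qubit, for all inputs at time $t=1$, has $\Omega(n^2/\log n)$ gates.
\end{proposition}
\begin{proof}
Let $r=\lfloor n/2\rfloor$, and take a code in $\{\pm1\}^r$ with $2^{\Omega(r)}$ words and distance at least $r/4$. For each of the $2^{\Omega(n^2)}$ square matrices $a$ whose rows are codewords, let $H=\frac1{2r}\sum_{i,j\le r}a_{ij}Z_iZ_{r+j}$. Start qubit $i$ in $\ket+$, and give qubits $r+1,\dots,2r$ the $Z$-eigenvalues $\zeta$. At time one, $\avg{Y_i}=\sin((a\zeta)_i/r)$. If $a$ and $a'$ differ in row $i$, choose $\zeta$ to be that row of $a$. The two expectations then differ by at least $\sin1-\sin\frac12>\frac15$. Rounding circuits to accuracy $1/20$ and counting as above gives the bound.
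\end{proof}

\section{Discussion}\label{sec:disc}

For Hamiltonians of bounded strength, spectral sparsification does serve the purpose proposed in \cite{SH}. At fixed time and fixed local accuracy, one classical pass through the terms replaces as many as $n^k$ interactions by $O(n)$, with a bounded number at each qubit. There is no conflict with \cite{AZ}, because our sparsifier may move energies by $\delta n$ and need not preserve a gap or a ground space. The lower bounds show what limits the method. Unstable dynamics makes local observables sensitive to exponentially many weak couplings per qubit, and any simulator must record them.

The proofs of Theorem~\ref{thm:stable}(a) and Theorem~\ref{thm:upper} use only that the dimension is $2^{O(n)}$ and that operators with disjoint supports commute. They therefore also hold for qudits of fixed dimension, and for fermionic modes when all operators have even parity. The bound on the strength is a real restriction. For strength $\kappa$, the time $t$ is replaced by $\kappa t$, so our estimates give little at constant time when $\kappa$ grows polynomially with $n$, as it does in mean-field spin glasses.

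\subsection*{Open problems}

The constants in the exponents of our upper and lower bounds do not match, and we have not determined the complexity beyond $n^{1/8}$ gates per qubit. The hard inputs in Theorem~\ref{thm:lower} are entangled within each block, and it is natural to ask how the answer changes for product inputs. It would also be interesting to know whether Theorem~\ref{thm:stable}(a) holds for every $k$ with $D$ replaced by the quantum Wasserstein distance of \cite{DMTL}, divided by $n$. Finally, for two-body Hamiltonians, one may ask whether a bound on the spectral norm of the coupling matrix can replace the bound on the strength in Theorem~\ref{thm:stable}(a).

\end{document}
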